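\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{\bf A Short Proof of Asymptotic Normality in Bayesian Stochastic
Optimal Control with Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Milz, Shapiro and Zhou proved asymptotic normality of the Bayesian optimal
value of a discounted control problem with Markovian side information. We give
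a short, self-contained proof of their theorem. The discount factor makes a
product envelope of the likelihood ratios integrable over all stages at once,
so one use of dominated convergence linearizes the cost of every policy. An
elementary inequality then carries this linearization through the posterior
mean. The same two steps lead to a characterization of the theorem's asymptotic
equivalence condition and to a limit law that holds without it.
\end{abstract}

\section{Introduction}

In stochastic optimal control (SOC) with side information, the law of the noise
depends on a context that is observed before each decision. If this law is
unknown, one can fit a parametric model to past data and put the posterior
predictive density into the Bellman equation. The resulting optimal value is a
statistic, and one would like to know its sampling error.

For problems without a context, this question was studied in \cite{SZLW}. Milz,
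Shapiro and Zhou \cite{MSZ} let the context be a finite Markov chain. Their main
result, Theorem~4.1, says that the error is asymptotically normal, given a
weighted Bernstein--von Mises approximation and an asymptotic equivalence
condition. A later revision \cite{MSZrev} requires the approximation only in
probability, shows that the condition amounts to differentiability of the
optimal value in the parameter, and verifies it for compact continuous models.
Related limit theorems for sample average approximations appear in \cite{CIM}.

The proof in \cite{MSZ} has two substantial parts. The first (Lemma~4.3)
differentiates the cost of the optimal policy. It truncates the horizon,
differentiates the truncated cost, cancels cross terms by the martingale property
of the scores, and proves that the truncated costs and their gradients converge
uniformly near the true parameter. The second (Lemma~4.1 and Appendix~A) is a
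delta method for posterior means. It restricts the data to events of high
probability, splits the local parameter space, and estimates three tail
integrals. We replace the first part by one application of dominated convergence
at the true parameter, and the second by one pointwise inequality. No truncation,
martingale property or convergence of gradients is needed. This comparison and
all numbering refer to \cite{MSZ}; we have not examined the proofs in Section~4
of \cite{MSZrev}.

The ingredients are classical. Differentiating an expectation through a change
of measure is the likelihood ratio method (see, e.g., \cite{LEcuyer}). Glynn and
L'Ecuyer \cite{GL} applied it to random horizons with a finite exponential
moment. Discounting corresponds to a geometric horizon, and
Lemma~\ref{lem:ratio} is a version of their idea. To adapt it to the hypothesis
of \cite{MSZ} on the squared score, we pass to square roots of densities, as in
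\cite[Lemma~7.6]{vdV}. A different route, through resolvents, is developed in
\cite{RG}. The inequality in Lemma~\ref{lem:posterior} is the quadratic majorant
familiar from proofs of Korovkin's theorem. We prove both lemmas in full.

The paper contains the following results.
\begin{itemize}
\item We prove Theorem~4.1 of \cite{MSZ} at full strength, assuming the posterior
approximation only in probability (Theorem~\ref{thm:main}). The entire proof is
in Sections~\ref{sec:posterior} and~\ref{sec:main}.
\item As a supplement, we recover the characterization stated in \cite{MSZrev}
from a limit law that needs no equivalence condition. We also verify the
condition for finite control sets, and for compact control sets with continuous
costs and dynamics. The state space need not be finite or compact.
\end{itemize}

\section{Problem Statement}

Let $\X\subset\R^n$, $\U\subset\R^m$ and $\Xi\subset\R^d$ be the state, control
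and noise spaces, and let $\HH$ be a finite set of contexts. Fix a discount
factor $\gamma\in(0,1)$, a bounded measurable cost
$c\colon\X\times\U\times\Xi\to\R$, a measurable map
$F\colon\X\times\U\times\Xi\to\X$, and an initial condition
$z_1=(x_1,\eta_1)\in\X\times\HH$. A policy $\pi$ chooses $u_t\in\U$ as a
measurable function of $x_t$, $\eta_1,\ldots,\eta_t$ and
$\xi_1,\ldots,\xi_{t-1}$. The aim is to minimize the expectation of
\[
\sum_{t\ge1}\gamma^{t-1}c_t^\pi,
\qquad\text{where}\qquad
c_t^\pi\coloneqq c(x_t,u_t,\xi_t),\quad x_{t+1}=F(x_t,u_t,\xi_t).
\]
For a fixed policy, $c_t^\pi$ is a function of $(\xi_i,\eta_i)_{i\le t}$ alone.

\paragraph{Contextual dynamics.}
The contexts form a Markov chain with known transition probabilities
$\varpi_{\eta,\eta'}$ and stationary distribution $\nu$. Given the contexts, the
$\xi_t$ are independent with unknown densities $q(\cdot|\eta_t)$. Any conditional
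density $r$, used in place of $q$, gives a Bellman equation
\begin{equation}\label{eq:bellman}
V(x,\eta)=\inf_{u\in\U}\int_\Xi\Big[c(x,u,\xi)
+\gamma\sum_{\eta'\in\HH}\varpi_{\eta,\eta'}V(F(x,u,\xi),\eta')\Big]
r(\xi|\eta)\dd\xi .
\end{equation}
As in \cite{MSZ}, we take for granted the basic facts of discounted dynamic
programming; see \cite[Chapter~9]{BS}, also for the measurability conventions.
The right-hand side of \eqref{eq:bellman} is a $\gamma$-contraction in the
uniform norm. Its bounded fixed point $V[r]$ is the infimum over policies of the
expected discounted cost, and a stationary policy that attains the infimum in
\eqref{eq:bellman} everywhere is optimal. The true value function is
$V^*\coloneqq V[q]$.

\paragraph{Bayesian value function.}
Let $f(\xi|\eta,\theta)$, $\theta\in\Theta\subset\R^k$, be a family of
conditional densities, and let $p$ be a prior density. Observations
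$(\xi_i,\eta_i)_{i\le N}$ yield the posterior density
$\mathsf p_N(\theta)\propto p(\theta)\prod_{i\le N}f(\xi_i|\eta_i,\theta)$.
Writing $\E_N$ for the mean over $\theta\sim\mathsf p_N$, we define the
predictive density and the Bayesian value function by
\[
q_N(\xi|\eta)\coloneqq\E_N[f(\xi|\eta,\theta)]
\qquad\text{and}\qquad V_N^*\coloneqq V[q_N].
\]

\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean norm, $\theta^*$ for the true parameter,
and $h\coloneqq\theta-\theta^*$. The score is
$s(\xi|\eta,\theta)\coloneqq\nabla_\theta\log f(\xi|\eta,\theta)$. Let
$\PP_\theta$ be the law of a path $(\xi_t,\eta_t)_{t\ge1}$ started at $\eta_1$
with noise density $f(\cdot|\cdot,\theta)$. We abbreviate
$\E\coloneqq\E_{\PP_{\theta^*}}$ and set
\[
V_\theta^\pi(z_1)\coloneqq\sum_{t\ge1}\gamma^{t-1}\E_{\PP_\theta}[c_t^\pi].
\]
The symbols $o_P$, $O_P$ and $\rightsquigarrow$ (convergence in distribution)
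refer to the true law of the data as $N\to\infty$.

\section{Asymptotics of the Bayesian optimal value}

We first show that posterior averaging preserves first-order expansions. We then
expand the likelihood ratios and deduce the theorem. The last subsection examines
the equivalence condition.

\begin{assumption}\label{as:model}
{\rm(i)} The set $\Theta$ is convex and compact, $f$ is positive and continuous
in $\theta$, and $q=f(\cdot|\cdot,\theta^*)$.
{\rm(ii)} There are a closed ball $B\subset\Theta$ of positive radius centered at
$\theta^*$ and a Lebesgue-integrable function $D$ on $\Xi$ such that each
$f(\xi|\eta,\cdot)$ is continuously differentiable on $B$, and
\[
|s(\xi|\eta,\theta)|^2f(\xi|\eta,\theta)\le D(\xi)
\quad\text{on }\Xi\times\HH\times B.
\]
{\rm(iii)} The true problem has an optimal stationary policy $\pi^*$.
\end{assumption}

\subsection{Posterior averages of remainders}\label{sec:posterior}

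Let $\hat\theta_N$ be a maximum likelihood estimator, and let $\mathsf p_N^*$ be
the posterior density of $\tau\coloneqq N^{1/2}(\theta-\hat\theta_N)$. The Fisher
information is
\[
I(\theta^*)\coloneqq\sum_{\eta\in\HH}\nu(\eta)\int_\Xi
s(\xi|\eta,\theta^*)s(\xi|\eta,\theta^*)^\top q(\xi|\eta)\dd\xi .
\]

\begin{assumption}[Weighted Bernstein--von Mises approximation]\label{as:bvm}
The matrix $I(\theta^*)$ is invertible. With
$G\sim\mathcal N(0,I(\theta^*)^{-1})$ and $\phi$ the density of $G$,
\[
N^{1/2}(\hat\theta_N-\theta^*)\rightsquigarrow G
\qquad\text{and}\qquad
\int_{\R^k}(1+|\tau|^2)\,|\mathsf p_N^*(\tau)-\phi(\tau)|\dd\tau=o_P(1).
\]
\end{assumption}

\begin{lemma}\label{lem:posterior}
Under Assumption~\ref{as:bvm}, $G_N\coloneqq N^{1/2}\E_N[h]\rightsquigarrow G$.
Moreover, $\E_N[R]=o_P(N^{-1/2})$ for every bounded measurable
$R\colon\Theta\to[0,\infty)$ with $R(\theta)=o(|h|)$ as $h\to0$.
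\end{lemma}

\begin{proof}
The assumption gives $\E_N[\tau]=o_P(1)$ and $\E_N[|\tau|^2]=O_P(1)$. Since
$N^{1/2}h=\tau+N^{1/2}(\hat\theta_N-\theta^*)$, we get $G_N\rightsquigarrow G$
and $Y_N\coloneqq N\E_N[|h|^2]=O_P(1)$. Given $\varepsilon>0$, choose $\delta>0$
such that $R(\theta)\le\varepsilon|h|$ for $|h|\le\delta$, and put
$C\coloneqq\|R\|_\infty/\delta^2$. Then $R(\theta)\le\varepsilon|h|+C|h|^2$ on
all of $\Theta$, so
\[
N^{1/2}\E_N[R]\le\varepsilon Y_N^{1/2}+CN^{-1/2}Y_N .
\]
As $Y_N=O_P(1)$ and $\varepsilon$ is arbitrary, the left-hand side is $o_P(1)$.
\end{proof}

\subsection{Asymptotic normality}\label{sec:main}

The likelihood ratio and the score of the first $t$ stages are
\[
L_t(\theta)\coloneqq\prod_{i=1}^t\frac{f(\xi_i|\eta_i,\theta)}{q(\xi_i|\eta_i)}
\qquad\text{and}\qquad
S_t\coloneqq\sum_{i=1}^t s(\xi_i|\eta_i,\theta^*).
\]
The law of the contexts does not involve $\theta$, so $L_t(\theta)$ is the
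density of $\PP_\theta$ with respect to $\PP_{\theta^*}$ on these stages. On
every path, $L_t(\theta^*)=1$, and the product rule gives
$\nabla L_t(\theta^*)=S_t$. We collect the Taylor remainders of all stages in
\[
\rho(\theta)\coloneqq\sum_{t\ge1}\gamma^{t-1}\,
\E\big|L_t(\theta)-1-h^\top S_t\big| .
\]

\begin{lemma}\label{lem:ratio}
Under Assumption~\ref{as:model}, $K\coloneqq\sum_{t\ge1}\gamma^{t-1}\E|S_t|$ is
finite, $\rho$ is bounded on $\Theta$, and $\rho(\theta)=o(|h|)$ as $h\to0$.
\end{lemma}

\begin{proof}
Choose $\delta>0$, at most the radius of $B$, so small that
$\kappa\coloneqq\big(1+\delta(\int D\dd\xi)^{1/2}\big)^2<1/\gamma$. Put
\[
w_i\coloneqq\big(D(\xi_i)/q(\xi_i|\eta_i)\big)^{1/2}
\qquad\text{and}\qquad
M_t\coloneqq\prod_{i=1}^t(1+\delta w_i)^2 .
\]
Given the contexts, the factors of $M_t$ are independent. Each has mean
$\int(\sqrt q+\delta\sqrt D)^2\dd\xi\le\kappa$, by the triangle inequality in
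$L^2$. Hence $\E[M_t]\le\kappa^t$ and $\sum_t\gamma^{t-1}\E[M_t]<\infty$.

Let $|h|\le\delta$. On $B$ we have
$|\nabla_\theta\sqrt f|=\frac12|s|\sqrt f\le\sqrt D$. By the mean value theorem,
$L_t(\theta)=\prod_{i\le t}(1+y_i)^2$ with $|y_i|\le|h|w_i$. Expanding the
product gives
\begin{equation}\label{eq:envelope}
|L_t(\theta)-1|\le\prod_{i=1}^t(1+|h|w_i)^2-1\le\frac{|h|}{\delta}\,M_t .
\end{equation}
The last step holds because the middle term is a polynomial in $|h|$ with
nonnegative coefficients and no constant term. Letting $h\to0$ in
\eqref{eq:envelope} shows that $|S_t|\le M_t/\delta$, so $K<\infty$.

Thus $|L_t(\theta)-1-h^\top S_t|/|h|$ is at most $2M_t/\delta$, and it tends to
zero for every $t$ and every path. Dominated convergence, applied to
$\sum_t\gamma^{t-1}\E[\,\cdot\,]$, yields $\rho(\theta)=o(|h|)$. Finally,
$\E[L_t(\theta)]=1$ gives $\rho(\theta)\le2/(1-\gamma)+K|h|$, which is bounded on
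$\Theta$.
\end{proof}

We can now state the theorem of Milz, Shapiro and Zhou.

\begin{theorem}[{\cite[Theorem~4.1]{MSZ}}]\label{thm:main}
Suppose that Assumptions~\ref{as:model} and~\ref{as:bvm} hold and that
\begin{equation}\label{eq:equivalence}
N^{1/2}\big(V_N^*(z_1)-\E_N[V_\theta^{\pi^*}(z_1)]\big)=o_P(1).
\end{equation}
Then, with
$H\coloneqq\sum_{t\ge1}\gamma^{t-1}c(x_t,\pi^*(x_t,\eta_t),\xi_t)\,S_t$,
\begin{equation}\label{eq:limit}
N^{1/2}\big(V_N^*(z_1)-V^*(z_1)\big)\rightsquigarrow
\mathcal N\big(0,\ \E[H]^\top I(\theta^*)^{-1}\E[H]\big).
\end{equation}
\end{theorem}

Before the proof, we compare the hypotheses with the original ones.
Assumption~\ref{as:model} follows from Assumptions~3.1, 3.2 and~4.2 of
\cite{MSZ}: take for $B$ the closed ball in their Assumption~4.2(ii), and for $D$
the sum over $\HH$ of their dominating functions. Assumption~\ref{as:bvm} is
their Assumption~4.3 with almost sure convergence weakened to convergence in
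probability. Condition \eqref{eq:equivalence} and the conclusion are the same as
theirs. We do not use uniqueness of $\pi^*$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For a policy $\pi$, let $a_\pi\coloneqq\sum_t\gamma^{t-1}\E[c_t^\pi S_t]$. A
change of measure gives
$V_\theta^\pi(z_1)=\sum_t\gamma^{t-1}\E[c_t^\pi L_t(\theta)]$, and therefore
\begin{equation}\label{eq:linear}
\big|V_\theta^\pi(z_1)-V_{\theta^*}^\pi(z_1)-a_\pi^\top h\big|
\le\|c\|_\infty\,\rho(\theta),\qquad\theta\in\Theta .
\end{equation}
Take $\pi=\pi^*$. Then $V_{\theta^*}^{\pi^*}(z_1)=V^*(z_1)$, and
$a_{\pi^*}=\E[H]$ by Fubini's theorem, since $K<\infty$.
Lemmas~\ref{lem:posterior} and~\ref{lem:ratio} give $\E_N[\rho]=o_P(N^{-1/2})$.
Averaging \eqref{eq:linear} over the posterior, we obtain
\begin{equation}\label{eq:mean}
N^{1/2}\big(\E_N[V_\theta^{\pi^*}(z_1)]-V^*(z_1)\big)=\E[H]^\top G_N+o_P(1).
\end{equation}
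Adding \eqref{eq:equivalence} and using $G_N\rightsquigarrow G$ proves
\eqref{eq:limit}.
\end{proof}

\subsection{The asymptotic equivalence condition}

This subsection is not needed for Theorem~\ref{thm:main}. It exploits the fact
that the bound in \eqref{eq:linear} is the same for all policies. Let
$v(\theta)\coloneqq\inf_\pi V_\theta^\pi(z_1)$ be the optimal value under the
parameter $\theta$.

\begin{proposition}\label{prop:general}
Under Assumptions~\ref{as:model} and~\ref{as:bvm}, there is a concave,
positively homogeneous $\psi\colon\R^k\to\R$ such that
$v(\theta)=v(\theta^*)+\psi(h)+o(|h|)$ and
\[
N^{1/2}\big(V_N^*(z_1)-V^*(z_1)\big)\rightsquigarrow\psi(G).
\]
Condition \eqref{eq:equivalence} holds if and only if $v$ is differentiable at
$\theta^*$.
\end{proposition}

The last assertion is due to \cite{MSZrev}. For directional derivatives of
optimal values in Markov decision models, see \cite{KSZ}; for non-Gaussian limits
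of sample average approximations, see \cite{CIM}. The proof is in
Appendix~\ref{app:general}.

\begin{proposition}\label{prop:verify}
Let Assumption~\ref{as:model} hold, and let $\pi^*(x,\eta)$ be the only minimizer
in the true Bellman equation at every $(x,\eta)$. Suppose that either
{\rm(a)} $\U$ is finite, or {\rm(b)} $\U$ is compact and $c(\cdot,\cdot,\xi)$ and
$F(\cdot,\cdot,\xi)$ are continuous for every $\xi$. Then $v$ is differentiable
at $\theta^*$. In particular, Assumption~\ref{as:bvm} implies
\eqref{eq:equivalence} and \eqref{eq:limit}.
\end{proposition}

Case (a) with finite $\X$ is \cite[Proposition~4.1]{MSZ}, and case (b) with
compact $\X$ is treated in \cite{MSZrev}. The proof, in
Appendix~\ref{app:verify}, is a Danskin-type argument of the kind outlined in
\cite[Section~3.2]{SZLW}.

\appendix

\section{Proof of Proposition~\ref{prop:general}}\label{app:general}

We first compare $V_N^*(z_1)$ with the optimal value at the posterior mean
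$\bar\theta_N\coloneqq\E_N[\theta]\in\Theta$. At a fixed point, the bracket in
\eqref{eq:bellman} is bounded by $\|c\|_\infty/(1-\gamma)$. The contraction
property thus gives the standard estimate
\begin{equation}\label{eq:stability}
\|V[r]-V[r']\|_\infty\le\frac{\|c\|_\infty}{(1-\gamma)^2}\,\|r-r'\|_1,
\qquad\text{where}\quad
\|r\|_1\coloneqq\max_{\eta\in\HH}\int_\Xi|r(\xi|\eta)|\dd\xi .
\end{equation}
Write $f_\theta\coloneqq f(\cdot|\cdot,\theta)$. Applying Lemma~\ref{lem:ratio}
to each initial context and keeping only the term $t=1$, we see that
$\nabla_\theta f_{\theta^*}$ is integrable in $\xi$ and that
\begin{equation}\label{eq:onestep}
\rho_1(\theta)\coloneqq\|f_\theta-q-h^\top\nabla_\theta f_{\theta^*}\|_1
\quad\text{is bounded and }o(|h|).
\end{equation}
The posterior mean of an affine function of $\theta$ is its value at
$\bar\theta_N$. Hence, by Lemma~\ref{lem:posterior},
\[
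\|q_N-f_{\bar\theta_N}\|_1\le\E_N[\rho_1]+\rho_1(\bar\theta_N)=o_P(N^{-1/2}),
\]
and \eqref{eq:stability} gives $V_N^*(z_1)=v(\bar\theta_N)+o_P(N^{-1/2})$.

Next, for $y\in\R^k$ let
$\Phi(y)\coloneqq\inf_\pi\{V_{\theta^*}^\pi(z_1)+a_\pi^\top y\}$. This function
is concave, and it is Lipschitz because $|a_\pi|\le\|c\|_\infty K$. By
\eqref{eq:linear}, $|v(\theta)-\Phi(h)|\le\|c\|_\infty\rho(\theta)$. The
functions $y\mapsto(\Phi(\lambda y)-\Phi(0))/\lambda$ are concave, vanish at the
origin, share a Lipschitz constant, and increase as $\lambda\downarrow0$. They
therefore converge, uniformly on the unit sphere, to a concave, Lipschitz,
positively homogeneous function $\psi$. This proves the expansion of $v$. Since
$G_N=N^{1/2}(\bar\theta_N-\theta^*)$, it follows that
\[
N^{1/2}\big(V_N^*(z_1)-V^*(z_1)\big)=\psi(G_N)+o_P(1)\rightsquigarrow\psi(G).
\]

Now subtract \eqref{eq:mean}, whose proof did not use \eqref{eq:equivalence}. The
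left-hand side of \eqref{eq:equivalence} then converges in distribution to
$\psi(G)-\E[H]^\top G$. As $G$ has full support and $\psi$ is continuous,
\eqref{eq:equivalence} holds exactly when $\psi(y)=\E[H]^\top y$ for all $y$. In
that case $v$ is differentiable at $\theta^*$. Conversely, suppose that $v$ is
differentiable there. The nonnegative function $V_\theta^{\pi^*}(z_1)-v(\theta)$
vanishes at the interior point $\theta^*$, so its gradient vanishes there too. By
\eqref{eq:linear}, $\nabla v(\theta^*)=\E[H]$, that is,
$\psi(y)=\E[H]^\top y$. \qed

\section{Proof of Proposition~\ref{prop:verify}}\label{app:verify}

Let $Q_\theta(x,\eta,u)$ be the integral in \eqref{eq:bellman} with $r=f_\theta$
and $V=V[f_\theta]$. In case (b), dominated convergence and compactness of $\U$
show that the Bellman operator preserves bounded continuous functions. So
$V[f_\theta]$ is continuous, and $Q_\theta$ is continuous in $(x,u)$. In case
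(a), we understand convergence in $\X$ with respect to the discrete metric, which
makes $c$, $F$ and $Q_\theta$ continuous in $(x,u)$. In both cases
$Q_\theta(x,\eta,\cdot)$ has a minimizer $\pi_\theta(x,\eta)$ that is Borel in
the usual sense. In case (a), take the first one in an enumeration of $\U$. In
case (b), use the fact that a continuous function minimized over a compact metric
space admits a Borel selector \cite[Proposition~7.33]{BS}. The policy
$\pi_\theta$ is optimal under $\theta$.

Let $\theta_j\to\theta^*$. By \eqref{eq:stability} and \eqref{eq:onestep},
$Q_{\theta_j}\to Q_{\theta^*}$ uniformly. Suppose that $y_j\to x$ in $\X$, and
pass to the limit along subsequences in
\[
Q_{\theta_j}\big(y_j,\eta,\pi_{\theta_j}(y_j,\eta)\big)
\le Q_{\theta_j}\big(y_j,\eta,\pi^*(x,\eta)\big).
\]
Every cluster point of $\pi_{\theta_j}(y_j,\eta)$ is then a minimizer of
$Q_{\theta^*}(x,\eta,\cdot)$. Compactness and uniqueness give
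$\pi_{\theta_j}(y_j,\eta)\to\pi^*(x,\eta)$. By induction on $t$, the states,
controls and costs under $\pi_{\theta_j}$ converge on every path to those under
$\pi^*$. Since $K<\infty$, dominated convergence shows that
$a_{\pi_\theta}\to a_{\pi^*}$ as $\theta\to\theta^*$.

Finally, apply \eqref{eq:linear} to $\pi_\theta$ and to $\pi^*$. Using
$V_{\theta^*}^{\pi_\theta}(z_1)\ge v(\theta^*)$ and
$v(\theta)\le V_\theta^{\pi^*}(z_1)$, we get
\[
a_{\pi_\theta}^\top h-\|c\|_\infty\rho(\theta)
\le v(\theta)-v(\theta^*)
\le a_{\pi^*}^\top h+\|c\|_\infty\rho(\theta).
\]
Both bounds equal $a_{\pi^*}^\top h+o(|h|)$, so $v$ is differentiable at
$\theta^*$. The last assertion follows from Proposition~\ref{prop:general} and
Theorem~\ref{thm:main}. \qed

\end{document}
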